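# Clustering Discrete or Continuous Functional Responses by Regression on High-Dimensional Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The transformation mixture model of Jiang et al. (2022) clusters sparsely observed curves by their relation to covariates. Its theory is confined to continuous responses, a fixed number of covariates and growth curves of smoothness $r\ge2$. We let the response be an arbitrary unknown nondecreasing function of the latent Gaussian mixture, which admits binary, ordinal, count and censored data. We assume a bounded design, bounded parameters, nondegenerate covariances and a quantitative identifiability condition. First, we prove that condition, with a dimension-free constant, when one continuous covariate has nonzero standardized effects of distinct sizes in the clusters and some nondegeneracy conditions hold. Second, if $s$ of $p$ covariates are active and $s\log(2p)\le n^{1-c}$, we recover the number of clusters and attain squared error $n^{-2r/(2r+1)}+s\log(2p)/n$ for every $r>0$, without knowing $r$ or $s$. Third, if the model for the active covariates is fixed, we estimate its Euclidean parameters at the root-$n$ rate with semiparametric efficiency. This needs $r>1/2$, or $r>1/4$ with some smoothness of the design. For $r<1/4$, a measurement-error variance cannot be estimated at the root-$n$ rate locally uniformly.

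**Keywords:** Cluster analysis; Discrete longitudinal data; High-dimensional covariates; Identifiability; Semiparametric efficiency

## 1 Introduction

Curves recorded at a few irregular times are common in medicine and economics, and the recorded values are often not continuous. A patient reports a symptom score, an assay has a detection limit, and a housing market receives an ordinal risk rating. Such records may come with more candidate predictors than subjects. One would like to find the groups of subjects that respond differently to the predictors, and to attach standard errors to the estimated differences.

For continuous responses, Jiang et al. (2022) introduced the semiparametric transformation functional regression (STFR) model. An unknown smooth increasing transformation of the response follows a Gaussian mixture, and each cluster has its own growth curve, coefficients and covariance. For curves of smoothness $r\ge2$, their Theorems 3.1–3.3 state that the number of clusters is selected consistently, that the curves converge at the rate $n^{-r/(2r+1)}$ when the splines are tuned to $r$, and that the Euclidean estimates are asymptotically normal. They leave two questions open: discrete responses and high-dimensional covariates.

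Other work covers parts of this problem. Zhong et al. (2021) studied a related transformation mixture for continuous curves. Proust-Lima et al. (2017) and Amato and Jacques (2025) fitted parametric latent class models to discrete longitudinal data. In high dimensions, Städler et al. (2010) treated Gaussian mixtures of linear regressions. Zhang et al. (2026) bounded the clustering risk for vectors under strictly increasing transformations, with a known number of clusters, and left general identifiability of their model open. Lin and Carroll (2006) obtained efficient estimators for repeated measures with a specified likelihood and a smooth curve. As far as we know, none of these results answers either question.

We address both questions and strengthen all three theorems, under the conditions of Section 3 and with a new estimator. The link may have jumps and flat pieces, and no tail condition or upper bound on the number of clusters is needed. Selection and the adaptive rate hold for every $r>0$ and for nearly linear sparsity. When the model for the active covariates is fixed, the normal limit has the efficient covariance. The requirement $r\ge2$ for that limit becomes $r>1/2$, or $r>1/4$ for a slightly smooth design. The exponent $1/4$ cannot be lowered in general.

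The main idea is to cut the response at one or two levels. Along one continuous covariate, the resulting probabilities are finite mixtures of probit curves. We invert these mixtures with the rest of the design held fixed, so the constant does not depend on the other covariates. The inversion uses the tail comparison of Teicher (1963) and a compactness argument in the style of Chen (1995). Efficiency is then recovered by refining the levels slowly and correcting the bias to high order. Taylor expansion with independent arguments is taken from Koltchinskii and Li (2023), and the stochastic Neumann series from Agarwal et al. (2017). Undersmoothing on separate samples follows Newey and Robins (2018). The exponent $1/4$ is familiar from simpler functionals (Robins et al., 2017; Shen et al., 2020).

Section 2 describes the model and the estimators. Section 3 states their properties, Section 4 checks the conditions in examples, and Section 5 lists what remains open. The proofs are in the Supplementary Material, which follows the references.

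## 2 Model and Estimation

### 2.1 Model and objective function

We observe $n$ independent copies of $(W,Y)$. The design $W=(m,t,X)$ consists of the number of visits $m$, the times $t\in[0,1]^m$ and covariates $X_1,\dots,X_m\in\mathbb R^p$. A subject belongs to cluster $k$ with probability $\pi_k$, independently of $W$. Given $W$ and $k$,
$$Z\sim N\big((\mu_{kj})_{j\le m},\,\Delta(t;\gamma_k)\big),\qquad \mu_{kj}=g_k(t_j)+X_j'\beta_k,\qquad Y_j=G(Z_j).\tag{2.1}$$
The family $\Delta$ is known, and $G$ is an unknown nondecreasing function. Put $H(y)=\sup\{z:G(z)\le y\}$, so that $\{Y_j\le y\}=\{Z_j\le H(y)\}$ almost surely. The STFR model is the case where $H$ is smooth and strictly increasing.

Fix levels $y_1<\dots<y_L$ that cut the response into $L+1$ intervals of positive probability, and let $\eta_l=H(y_l)$. If $L\ge2$, we fix location and scale by $\eta_1=0$ and $\eta_2=1$. If $L=1$, as for binary data, we set $\eta_1=0$ and take $\Delta$ to have unit diagonal. We call the normalized thresholds *anchors*.

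Write $\theta=(\Upsilon,g)$, where $\Upsilon$ collects $\pi_1,\dots,\pi_{K-1}$, all $\beta_k$ and $\gamma_k$, and $\eta_3,\dots,\eta_L$. For a known constant $B$ and a known compact convex set $\Gamma$, the set $\Theta_K$ is defined by
$$\pi_k\ge0,\quad\textstyle\sum_k\pi_k=1,\quad|\beta_k|\le B,\quad\gamma_k\in\Gamma,\quad\sup_t|g_k(t)|\le B,\quad\eta_1\le\dots\le\eta_L\le B.$$
Here $|\cdot|$ is the Euclidean norm. We also use $\|\theta\|^2=|\Upsilon|^2+\sum_k\int_0^1g_k^2$.

The levels divide $\mathbb R^m$ into $(L+1)^m$ cells. Let $\mathbf 1(Y)$ be the indicator vector of the observed cell, and let $\mathbf p_\theta(W)$ be its conditional mean under $\theta$. The objective functions $R_1(\theta)$ and $R_2(\theta)$ are the averages of $|\mathbf 1(Y)-\mathbf p_\theta(W)|^2$ over the first and second halves of the sample.

### 2.2 Estimation of $K$ and $\theta$

Let $\Theta_{K,Q}\subset\Theta_K$ contain the parameters whose curves are polynomials of degree at most $Q$ and which use at most $Q/\log(2p)$ covariates. Let $\hat\theta_{K,Q}$ minimize $R_1$ over $\Theta_{K,Q}$. With $\kappa=\exp(\sqrt{\log n})$ and $N=\lfloor n/\kappa\rfloor$, define
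$$\hat K=\arg\min_{K\le\log n}\Big\{R_1(\hat\theta_{K,N})+\frac K{\log n}\Big\},\qquad\hat Q=\arg\min_{1\le Q\le N}R_2(\hat\theta_{\hat K,Q}),\qquad\hat\theta=\hat\theta_{\hat K,\hat Q}.$$

### 2.3 Estimation of $H$ given $\hat\theta$

Let $\hat F$ be the empirical distribution function of all responses in the second half. Let $\hat F_\theta(z)$ be the average, over the same visits, of
$$\sum_k\pi_k\Phi\big\{(z-\mu_{kj})/\Delta_{jj}(t;\gamma_k)^{1/2}\big\}.$$
As in the estimating equation of Jiang et al. (2022), we define $\hat H(y)\in[-\infty,\infty]$ by $\hat F_{\hat\theta}(\hat H(y))=\hat F(y)$.

### 2.4 Efficient estimation of $\Upsilon$

Put $q=\lfloor n/\kappa^3\rfloor$, $J=\log\log n$, $\tau=1/\log n$ and $i_*=\lceil\log^4n\rceil$. A *batch* is a group of $N$ subjects that this subsection has not yet used.

**Pilot.** Apply Sections 2.2 and 2.3 to one batch. Keep only the covariates whose estimated coefficient exceeds $1/\log n$ in absolute value in some cluster, and refit on that batch.

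**Working model.** Enlarge $y_1,\dots,y_L$ to a maximal set of levels for which $0$, $1$ and the values of $\hat F$ are pairwise at least $1/J$ apart. Divide $[0,1]$ into $q$ equal bins. Let $\mathbb V$ be the linear space of parameters whose curves are constant on bins and whose Euclidean part consists of $\Upsilon$ and the added thresholds. It carries the inner product of $\|\cdot\|$. Let $\ell(\theta)$ be the log-probability of a subject's refined cell, with $\Delta$ evaluated at bin midpoints.

The starting value $\tilde\theta\in\mathbb V$ consists of the pilot's $\hat\Upsilon$, its $\hat H$ at the added levels and, on each bin, the average of its $\hat g$ over the times within $n^{-2/9}$ of the midpoint. Define $\mathbb V$-valued multilinear maps $T_d$ by
$$\langle v,T_d[u_1,\dots,u_d]\rangle=\nabla^{d+1}\ell(\tilde\theta)[v,u_1,\dots,u_d]/d!,$$
and put
$$S(u_0,\dots,u_{10})=T_0+T_1[u_0]+\sum_{d=2}^{10}T_d[u_1,\dots,u_d].$$

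**Recursion.** Set $U_0=0$. For $l=1,\dots,10$, let $U_l=v_{i_*}$, where $v_0=0$ and
$$v_{i+1}=v_i+\tau\,\mathbb P_NS(v_i,U_{l-1}^{(1)},\dots,U_{l-1}^{(10)}).\tag{2.2}$$
Every step uses a new batch for the average $\mathbb P_N$ and new independent copies of $U_{l-1}$. For a coordinate vector $e$ of $\Upsilon$, obtain $A_e$ from the same recursion with $e+T_1[v_i]$ in place of $S$.

**Final step.** With independent copies $U^{(0)},\dots,U^{(10)}$ of $U_{10}$, put
$$\check\Upsilon_e=\langle e,\tilde\theta+U^{(0)}\rangle+\mathbb P_{\rm rest}\langle A_e,S(U^{(0)},\dots,U^{(10)})\rangle,\qquad\check\Sigma_{ee'}=\langle e',A_e\rangle,\tag{2.3}$$
where $\mathbb P_{\rm rest}$ averages over all unused subjects. The number of batches is at most a power of $\log n$, so $n-o(n)$ subjects remain. If a step is undefined, the estimate is set to zero.

## 3 Large sample properties

Let $K_0$ and $\theta_0$ be the true values. Let $d(\theta,\theta_0)$ be the minimum of $\|\theta-\theta_0\|$ over relabellings of $\theta$; estimates are labelled to attain it. A covariate is *active* if its coefficient is nonzero in some cluster. The dimension $p$, the design law and $\theta_0$ may vary with $n$, but $K_0$, $L$, $\Delta$ and the generic positive constants $c,C$ do not. The conditions are required for large $n$.

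**(C1)** The number $m$, the entries of $X$ and the density of $t$ given $m$ are bounded by $C$, and $E\sum_j(u'X_j)^2\le C|u|^2$ for all $u$.

**(C2)** $\Delta(t;\gamma)$ and its $\gamma$-derivatives up to order 12 are continuous, bounded and uniformly Lipschitz in $t\in[0,1]^m$. Its eigenvalues are at least $c$ for $\gamma\in\Gamma$ and $t$ in the support of the times.

**(C3)** $\Upsilon_0$ is an interior point, $\pi_{0k}\ge c$, $\sup|g_{0k}|\le B-c$, and $g_{0k}$ has Hölder norm of order $r>0$ at most $C$. The number $s\ge1$ of active covariates satisfies $s\log(2p)\le n^{1-c}$.

**(C4)** $d(\theta,\theta_0)^2\le C\,E|\mathbf p_\theta(W)-\mathbf p_{\theta_0}(W)|^2$ for all $\theta\in\Theta_{K_0}$.

**(C5)** The model restricted to the active covariates does not depend on $n$, and $r>1/4$. If $r\le1/2$, then given $m$ the times and active covariates have a density $f$ with respect to some product measure $dt\,\nu(dx)$, and for some $\varsigma>1/2-r$,
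$$\iint_{t,\,t+u\in[0,1]^m}\{f^{1/2}(t+u,x)-f^{1/2}(t,x)\}^2\,dt\,\nu(dx)\le C|u|^{2\varsigma}\quad\text{for all }u.$$

Conditions (C1) and (C2) describe a sparse, nondegenerate design. Condition (C4) is a quantitative form of identifiability, which Theorem 3.4 verifies. Jiang et al. (2022) list neither (C2) nor (C4), but some identifiability assumption is needed for consistency. We dispense with their tail condition (A3) and their smoothness condition (A4) on $H$. For a fixed interval those two cannot hold together, because a Gaussian mixture has full support.

**Theorem 3.1.** Under (C1)–(C4), almost surely $\hat K=K_0$ for all large $n$.

**Theorem 3.2.** Under (C1)–(C4), for every fixed $M>0$, the error
$$d(\hat\theta,\theta_0)+\sup_{y:\,|H(y)|\le M}|\hat H(y)-H(y)|$$
tends to zero almost surely and is
$$O_p\Big(n^{-r/(2r+1)}+\sqrt{s\log(2p)/n}\Big).$$

These are the usual rates for one smooth curve and one sparse linear regression. The unknown labels and link, and the discreteness of the response, do not slow them.

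**Theorem 3.3.** Under (C1)–(C5), the pilot selects $K_0$ and exactly the active covariates with probability tending to one. With the inactive coordinates removed from $\Upsilon_0$,
$$\sqrt n(\check\Upsilon-\Upsilon_0)=n^{-1/2}\sum_{i=1}^n\psi(W_i,Y_i)+o_p(1)\ \xrightarrow{d}\ N(0,\Sigma),\qquad\check\Sigma\xrightarrow{p}\Sigma=E\psi\psi'.$$
Here $\psi$ is the efficient influence function in the model where $K_0$ and the active set are known, while $G$, the curves and the design law are unknown. The matrix $\Sigma$ is nonsingular.

Efficiency refers to the full response $Y$, not only to its cell. The vector $\Upsilon$ includes $H$ at the prespecified levels $y_3,\dots,y_L$.

To verify (C4), let $\xi$ be the first covariate at the first visit. Let $V$ be the design obtained by subtracting $\xi$ from the first covariate at every visit.

**(B1)** $m\ge2$, and $t_1$ has density at least $c$ on $[0,1]$. The diagonal of $\Delta$ is a constant $\sigma^2(\gamma)$. The correlation $\rho(t;\gamma)$ of the first two visits satisfies, on $\Gamma$,
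$$|\gamma-\gamma^*|\le C|\sigma(\gamma)-\sigma(\gamma^*)|+C\,E|\rho(t;\gamma)-\rho(t;\gamma^*)|.$$

**(B2)** Given $V$, $\xi$ has a density bounded by $C$. For all $u$ and $j=1,2$, $\mathrm{Var}(u'X_1\mid m,t)\ge c|u|^2$ and $E\{(u'X_j)^4\mid m,t\}\le C|u|^4$.

**(B3)** At $\theta_0$, let $b_k=\beta_{k1}/\sigma(\gamma_k)$ and $\zeta_k=(\mu_{k1}+\mu_{k2})/(2\beta_{k1})$, where $\beta_{k1}$ is the coefficient of the first covariate. The numbers $0,|b_1|,\dots,|b_{K_0}|$ are at least $c$ apart, and for $k\ne l$,
$$\lim_{\delta\to0}\limsup_n\Pr(|\zeta_k-\zeta_l|\le\delta)=0.$$

**Theorem 3.4.** Assume (C1)–(C3). Suppose that (B1)–(B3) hold, possibly after conditioning on a design event of probability at least $c$. Then (C4) holds, whatever $G$ and the levels are, with a constant that does not depend on $p$.

Only one covariate has to be continuous, and it may be constant in time. The growth curves may cross, and two visits suffice for any $K_0$. For a fixed model, the last part of (B3) says only that $\zeta_k\ne\zeta_l$ almost surely.

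**Theorem 3.5.** Let a model that does not depend on $n$ satisfy (C1)–(C3) with $r<1/4$. Suppose that the first coordinate $\gamma^{(1)}$ of $\gamma$ enters $\Delta$ only through an additive term $\gamma^{(1)}I$. For every estimator $T_n$ of $\gamma_1^{(1)}$ there are parameters $\theta_n$, with $\Upsilon_n\to\Upsilon_0$ and $g_n\to g_0$ in the Hölder norm of order $r$, such that
$$\liminf_n\Pr{}_{\theta_n}\Big\{|T_n-\gamma_{n1}^{(1)}|\ge\frac{n^{-4r/(4r+1)}}{2\log^2n}\Big\}\ge\frac12 .$$

Since $4r/(4r+1)<1/2$, the exponent $1/4$ in Theorem 3.3 cannot be lowered in a locally uniform sense. The $\theta_n$ converge uniformly to $\theta_0$, so they inherit (B1)–(B3) whenever $\theta_0$ satisfies them.

## 4 Examples

Simulation 1 of Jiang et al. (2022) has five uniform visit times, a uniform time-constant covariate and covariances $\sigma_k^2\rho_k^{|t_j-t_l|}$. These matrices degenerate when visits coincide. To meet (C2), we drop subjects with two visits closer than a small fixed distance, and efficiency then refers to the remaining design.

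Conditions (B1) and (B2) are immediate, with $\Gamma$ a compact rectangle in $(0,\infty)\times(0,1)$. The standardized effects $1/\sqrt{0.1}$, $2/\sqrt{0.15}$ and $3/\sqrt{0.2}$ are distinct. Each $g_k/\beta_k-g_l/\beta_l$ is analytic and nonconstant, so $\zeta_k\ne\zeta_l$ almost surely. Normalizing the latent scale preserves these facts.

Theorems 3.1–3.3 therefore apply. They still apply after the response is rounded, censored or dichotomized, and after $\exp(\sqrt n)$ independent random signs are added as covariates. Their Simulation 3 draws the covariate afresh at each visit. It is covered by conditioning on the event that the five covariate values have range at most $1/2$.

## 5 Concluding remarks

Under the stated conditions, the STFR model needs neither a continuous response nor a small number of covariates, and its Euclidean parameters can be estimated efficiently for rough curves.

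The results are asymptotic, and we report no numerical study. The estimator of Section 2.2 requires a global nonconvex search, and we make no claim about its running time. Theorem 3.3 does not cover a growing active set. We have not settled the case $r=1/4$, or whether the design condition in (C5) is necessary.

## Supplementary Material

A cell probability is a mixture of signed sums of Gaussian distribution functions. By (C2), its partial derivatives up to order 12 in the weights, means, thresholds and $\gamma_k$ are bounded, uniformly in the means and thresholds. We use this throughout.

### S.1 Proof of Theorem 3.4

We first record a tail comparison.

$(*)$ Consider a nonempty finite sum whose terms have log-moduli $-c_k(\xi-z_k)^2+O(\log\xi)$ as $\xi\to\infty$, where $c_k>0$ and the pairs $(c_k,z_k)$ are distinct. Such a sum is not identically zero.

Indeed, the quadratics differ by nonconstant polynomials, so one term dominates. Below, $\Phi_2(\cdot;\rho)$ is the standard bivariate normal distribution function.

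**Lemma 1.** Let $\xi\in[-C,C]$ have a density bounded by $C$, and let $\|\cdot\|_\xi$ be its $L^2$ norm. Let $\pi,\pi_0$ be probability vectors with $\pi_{0k}\ge c$. Let $0<|b_{01}|<\dots<|b_{0K_0}|$ have gaps at least $c$, and let all intercepts and slopes below be bounded by $M$.

(i) If $|b_1|\le\dots\le|b_{K_0}|$, then
$$|\pi-\pi_0|+|\alpha-\alpha_0|+|b-b_0|\le C_M\Big\|\sum_k\{\pi_k\Phi(\alpha_k-b_k\xi)-\pi_{0k}\Phi(\alpha_{0k}-b_{0k}\xi)\}\Big\|_\xi.$$

(ii) Let $w_k=(\alpha_k-b_{0k}\xi,\ \alpha_k^*-b_{0k}\xi)$, and suppose that the centres $z_k=(\alpha_k+\alpha_k^*)/(2b_{0k})$ are at least $\delta$ apart. If $|\rho_k|,|\rho_{0k}|\le1-c$, then
$$|\rho-\rho_0|\le C_{M,\delta}\Big\|\sum_k\pi_{0k}\{\Phi_2(w_k;\rho_k)-\Phi_2(w_k;\rho_{0k})\}\Big\|_\xi.$$

*Proof.* Suppose that a bound fails along a sequence. Pass to a subsequence on which the parameters, their normalized differences and the laws of $\xi$ converge. The limit law has a bounded density. On its support, either two different parameters give the same function, or the derivative in a nonzero direction vanishes. By analyticity the identity holds for all real $\xi$. We exclude both cases.

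(i) In the first case, differentiation in $\xi$ gives
$$\sum_k\pi_kb_k\phi(\alpha_k-b_k\xi)=\sum_k\pi_{0k}b_{0k}\phi(\alpha_{0k}-b_{0k}\xi).$$
By $(*)$, the $K_0$ distinct terms on the right are matched one to one on the left, in the order of $|b_k|$. Thus $(\alpha_k,b_k)=\pm(\alpha_{0k},b_{0k})$ and $\pi_kb_k=\pi_{0k}b_{0k}$. Nonnegativity of $\pi_k$ forces the plus sign, so the parameters agree.

In the second case, drop the subscript $0$ and differentiate in $\xi$. By $(*)$, each polynomial
$$-\dot\pi_kb_k-\pi_k\dot b_k+\pi_kb_k(\dot\alpha_k-\dot b_k\xi)(\alpha_k-b_k\xi)$$
vanishes. Its coefficients give $\dot b_k=0$, then $\dot\alpha_k=0$, then $\dot\pi_k=0$.

(ii) The derivative $\partial_\rho\Phi_2$ is the bivariate density. At $w_k$ it equals $\exp\{-b_{0k}^2(\xi-z_k)^2/(1+\rho)\}$ times a positive factor that is continuous in $\rho$ and free of $\xi$. Hence $(*)$ excludes the second case. If $\rho_k\ne\rho_{0k}$, the integral of this density between them has log-modulus
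$$-b_{0k}^2(\xi-z_k)^2/\{1+\max(\rho_k,\rho_{0k})\}+O(\log\xi).$$
So $(*)$ excludes the first case too. ∎

We may work conditionally on the design event in the theorem, at the cost of a constant factor. Label the clusters of $\theta$ and $\theta_0$ by increasing $|\beta_{k1}|/\sigma(\gamma_k)$, and put $D^2=E(|\mathbf p_\theta-\mathbf p_{\theta_0}|^2\mid V)$. The variables $\tilde\mu_{kj}=\mu_{kj}-\beta_{k1}\xi$ are functions of $V$. Let $\mathcal E_M$ be the event that they are bounded by $M$, for $j=1,2$ and for both parameters. By (B2), $\Pr(\mathcal E_M^c\mid m,t)\le C/M^2$.

On $\mathcal E_M$, apply Lemma 1(i), given $V$, to $\Pr(Y_j\le y_l\mid W)$. Its intercepts are $(\eta_l-\tilde\mu_{kj})/\sigma(\gamma_k)$. If $L\ge2$, the difference between the intercepts at the two anchors is $1/\sigma(\gamma_k)$. If $L=1$, then $\sigma=1$. It follows that, on $\mathcal E_M$, the errors in $\pi_k$, $\sigma(\gamma_k)$, $\eta_l$, $\mu_{k1}$ and $\mu_{k2}$ are at most $C_MD$.

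Put $\omega=(g_k-g_{0k})^2(t_1)+|\beta_k-\beta_{0k}|^2$. By (B2), given $(m,t)$, the error in $\mu_{k1}$ has second moment at least $c\omega$ and fourth moment at most $C\omega^2$. By Cauchy–Schwarz, $\mathcal E_M^c$ contributes at most $C\omega/M$ to that second moment. For large $M$ we obtain $E\omega\le C\,ED^2$. Since the density of $t_1$ is bounded below, this controls everything except $\gamma$.

Next apply Lemma 1(ii) to $\Pr(Y_1\le y_1,Y_2\le y_1\mid W)$, on the part of $\mathcal E_M$ where the $\zeta_k$ are $\delta$ apart. Replacing the weights, means and variances of $\theta$ by their true values costs at most $C_MD$. So the errors in the correlations are at most $C_{M,\delta}D$ there. Elsewhere they are at most $C|\gamma_k-\gamma_{0k}|$. By (B1),
$$|\gamma_k-\gamma_{0k}|\le C_{M,\delta}(ED^2)^{1/2}+C|\gamma_k-\gamma_{0k}|\Big\{M^{-2}+\sum_{l\ne l'}\Pr(|\zeta_l-\zeta_{l'}|\le\delta)\Big\}.$$
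For large $M$ and small $\delta$, (B3) lets us absorb the last term. No constant depends on $p$. ∎

### S.2 Proofs of Theorems 3.1 and 3.2

Let $R=ER_1$. The excess risk is $\mathcal R(\theta)=R(\theta)-R(\theta_0)=E|\mathbf p_\theta-\mathbf p_{\theta_0}|^2$.

Maurer (2016) shows that, for $\lambda$-Lipschitz functions $h_i$, a class of vectors $f_i=(f_{ia})_a$ and independent random signs,
$$E\sup_f\sum_i\epsilon_ih_i(f_i)\le\sqrt2\,\lambda\,E\sup_f\sum_{i,a}\epsilon_{ia}f_{ia}.$$
Our loss is at most 2, and is $CK^C$-Lipschitz in the variables $\pi,\gamma,\eta$, $g_k(t_j)$ and $X_j'\beta_k$. Consider a ball of radius $\delta$ in $\Theta_{K,Q}$. An orthonormal polynomial basis and (C1) bound the Rademacher sum for a curve by $C\delta\sqrt{nQ}$. The same bound holds for $\beta_k$, because its increments have $\ell_1$ norm at most $\delta\{2Q/\log(2p)\}^{1/2}$ and $E|\sum_i\epsilon_iX_{ij}|_\infty\le C\{n\log(2p)\}^{1/2}$. By symmetrization, for fixed $\theta_*\in\Theta_{K,Q}$,
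$$E\sup_{\theta\in\Theta_{K,Q},\ \|\theta-\theta_*\|\le\delta}|(R_1-R)(\theta)-(R_1-R)(\theta_*)|\le CK^C\delta\sqrt{Q/n}.\tag{S.1}$$

*Number of clusters.* The diameter of $\Theta_K$ is $O(\sqrt K)$. By (S.1) and the bounded differences inequality, outside events of summable probability, $|R_1-R|\le\kappa^{-1/3}$ on $\Theta_{K,N}$ for all $K\le\log n$.

For $K\ge K_0$, Jackson's theorem gives $0\le\min_{\Theta_{K,N}}\mathcal R\le CN^{-2r}$. For $K<K_0$, add clusters of weight zero and use (C3) and (C4) to get $\mathcal R\ge c$. Since $\kappa^{-1/3}+N^{-2r}=o(1/\log n)$, the Borel–Cantelli lemma proves Theorem 3.1. It also gives $\mathcal R(\hat\theta_{K_0,N})\to0$ almost surely.

*Rate.* Take $Q=\lceil n^{1/(2r+1)}+s\log(2p)\rceil\le N$ and $\delta_n^2=Q/n$. Choose $\theta_*\in\Theta_{K_0,Q}$ with Euclidean part $\Upsilon_0$ and curves uniformly within $CQ^{-r}\le C\delta_n$ of the truth. Suppose that $\|\hat\theta_{K_0,Q}-\theta_*\|\in(2^j\delta_n,2^{j+1}\delta_n]$ with $j$ large. Then (C4) gives $R(\hat\theta_{K_0,Q})-R(\theta_*)\ge c4^j\delta_n^2$, although $R_1(\hat\theta_{K_0,Q})\le R_1(\theta_*)$. By (S.1) and Markov's inequality, this has probability at most $C2^{-j}$. Summing over $j$ and using (C1) gives $\mathcal R(\hat\theta_{K_0,Q})=O_p(\delta_n^2)$.

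The excess loss at $\theta$ is bounded and has variance at most $C\mathcal R(\theta)$. Condition on the first half and apply Bernstein's inequality to the $N$ candidates $\hat\theta_{K_0,Q}$. With probability at least $1-n^{-2}$, each satisfies
$$|R_2(\theta)-R_2(\theta_0)-\mathcal R(\theta)|\le\mathcal R(\theta)/2+C\log n/n.$$
Hence $\mathcal R(\hat\theta)\le3\min_Q\mathcal R(\hat\theta_{K_0,Q})+C\log n/n$ when $\hat K=K_0$. With (C4), both claims about $\hat\theta$ follow.

*Transformation.* Let $F_Z(z)=E\sum_j1(Z_j\le z)/Em$, with density $f_Z$, and let $F=F_Z\circ H$. Apply Hoeffding's inequality on a grid of quantiles, and use monotonicity. Outside events of summable probability, $\hat F$ and the functions $\hat F_\theta$ of all $N$ candidates are uniformly within $n^{-1/2}\log n$ of their population versions. By (C1), the population version of $\hat F_\theta$ is within $C\|\theta-\theta_0\|$ of $F_Z$. Thus
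$$\sup_y|F_Z(\hat H(y))-F_Z(H(y))|\le C\,d(\hat\theta,\theta_0)+2n^{-1/2}\log n.\tag{S.2}$$
The latent means have bounded second moments, so $f_Z$ is bounded below on compact sets, uniformly in $n$. This proves Theorem 3.2. ∎

### S.3 Proof of Theorem 3.3

By Theorem 3.2 and (C5), the pilot finds the active set with probability tending to one, and the refit has error $o_p(n^{-1/6})$. We may therefore take $p=s$ fixed. Now $f_Z$ mixes normal densities with bounded means and with variances in a compact subset of $(0,\infty)$. Hence $ce^{-Cz^2}\le f_Z(z)\le Ce^{-cz^2}$.

If $\sup|\hat F-F|\le1/(4J)$, each refined interval has $F_Z$-mass at least $1/(2J)$. The thresholds are then $c/J$ apart and bounded by $C\sqrt{\log J}$. Consequently $f_Z\ge J^{-C}$ within distance one of them, and every refined cell has conditional probability at least $J^{-C}$.

For $u\in\mathbb V$ with Euclidean part $u_E$, write $u_W=(u_E,u(t_1),\dots,u(t_m))$. Define the dual norms
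$$\|u\|_\infty=\max\{|u_E|,\sup_t|u(t)|\},\qquad\|u\|_1=|u_E|+\int|u(t)|\,dt.$$
Let $\theta_n\in\mathbb V$ consist of $\Upsilon_0$, the true added thresholds and the bin averages $\bar g$ of $g_0$. By (S.2), the thresholds of $\tilde\theta$ have error $o_p(J^Cn^{-1/6})$. Its curves are uniformly within $n^{1/9}\|\hat\theta-\theta_0\|+Cn^{-1/18}$ of $\bar g$. So with probability tending to one,
$$\hat K=K_0,\qquad\sup|\hat F-F|\le1/(4J),\qquad\|\tilde\theta-\theta_n\|_\infty\le\varepsilon:=n^{-1/20}.$$
It suffices to argue conditionally along an arbitrary sequence of such pilot outcomes.

Write $a\preceq b$ for $a\le C(\log n)^Cb$. On the segment from $\tilde\theta$ to $\theta_n$, for $1\le d\le12$,
$$|\nabla^d\ell[u_1,\dots,u_d]|\le J^C\prod_i|u_{i,W}|,\qquad E|u_W|^2\le C\|u\|^2,\qquad E|u_W|\le C\|u\|_1.\tag{S.3}$$

After the pilot, the estimator sees only the refined cell and $\bar W=(m,\text{bins of }t,X)$. Let $\bar P$ be their true law. Let $P^*$ have the same law of $\bar W$, with the working cell probabilities at $\theta_n$. Put
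$$\mathcal I=-P^*\nabla^2\ell(\theta_n)=P^*\{\nabla\ell(\theta_n)^{\otimes2}\}.$$

**Lemma 2.** $\chi^2(\bar P,P^*)=O(n^{-1-c})$ for some $c>0$.

*Proof.* Let $r'=\min(r,1)$. By Taylor's formula, a true cell probability given $W$ differs from the working one by
$$\sum_ja_j(\bar W)'(g_0-\bar g)(t_j)+O(q^{-2r'}+q^{-1}),$$
with bounded $a_j$. If $r>1/2$, its square is $O(q^{-1-c})$.

If $r\le1/2$, take the expectation given $\bar W$. Since $g_0-\bar g$ integrates to zero on each bin, the linear term becomes at most $Cq^{-r}\Xi$. Here $\Xi=\mathrm{av}|f/\mathrm{av}f-1|$, and $\mathrm{av}$ averages $t$ over the cube of bins with $x$ fixed. Cauchy–Schwarz gives
$$\Xi^2\,\mathrm{av}f\le4\,\mathrm{av}_t\,\mathrm{av}_{t'}\{f^{1/2}(t,x)-f^{1/2}(t',x)\}^2.$$
Integrate over $x$ and over all cubes. By (C5), $E\Xi^2\le Cq^{-2\varsigma}$. Since $2r+2\varsigma>1$ and $4r>1$, the mean squared difference is again $O(q^{-1-c})$.

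Summing over cells and dividing by their probabilities costs a factor $J^C$. Finally, $q=n^{1-o(1)}$. ∎

**Lemma 3.** The spectrum of $\mathcal I$ lies in $[J^{-C},J^C]$. Let $u_n=\mathcal I^{-1}e$ and $\psi_n=\langle u_n,\nabla\ell(\theta_n)\rangle$. Then $\psi_n$ converges in $L^2$ of the true law to the efficient influence function $\psi_e$, and $\langle e',u_n\rangle\to E\psi_e\psi_{e'}$. The matrix $\Sigma$ is nonsingular.

*Proof.* *Step 1: scores.* Let $\mathbb X$ be the Hilbert space of pairs $x=(u^\circ,h)$. The part $u^\circ$ perturbs $(\pi,\beta,\gamma,g)$, with curves in $L^2$. The function $h$ is locally absolutely continuous, vanishes at the anchors, and has
$$\|h\|^2=\int\{h'^2+(1+z^2)h^2\}f_Z<\infty.$$
Directions with smooth curves and $h\in C_c^\infty$ are dense. Each defines a path in which $H$ becomes $H+\epsilon h(H)$. If $f(z\mid W)$ is the latent density, the latent score of this path is
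$$\Lambda x=\partial_{u^\circ}\log f(Z\mid W)+\sum_j\{h'(Z_j)+h(Z_j)\partial_{z_j}\log f(Z\mid W)\}.$$

Each derivative of $\log f$ is the conditional mean, given $(W,Z)$, of the corresponding derivative with the cluster observed. Given $W$, the cluster and $Z_j$, the latter $z_j$-derivative has second moment at most $C(1+Z_j^2)$. So $\Lambda$ is bounded on $\mathbb X$.

The observed score is $\Pi\Lambda x$, where $\Pi=E(\cdot\mid W,Y)$ (van der Vaart, 1998, Section 25.5). The derivative of $\Upsilon_e$ along the path is a bounded functional $\chi_e(x)$, namely a coordinate of $u^\circ$ or a value $h(\eta_l)$. A function $\psi_e\in\Pi\Lambda\mathbb X$ with
$$E(\psi_e\,\Pi\Lambda x)=\chi_e(x)\quad\text{for all }x\in\mathbb X\tag{S.4}$$
is unique. It has mean zero given $W$, so it is orthogonal to the design scores and is the efficient influence function. If these functions exist, $\Sigma$ is nonsingular, because the $\chi_e$ are linearly independent.

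Let $\Pi_n$ be conditional expectation given $W$ and the refined cell. Let $\iota x$ consist of $u^\circ$ and the values of $h$ at the non-anchor thresholds. Sobolev's inequality on unit intervals gives $\|\iota x\|\le J^C\|x\|$. Integrating $\sum_j\partial_{z_j}\{h(z_j)f\}$ over a cell shows that $\Pi_n\Lambda x$ is the derivative of the log cell probability in the direction $\iota x$.

Binning changes these derivatives, and the ratios of cell probabilities, by at most $J^Cq^{-1/4}$. So for $x,\tilde x$ with $\iota x,\iota\tilde x\in\mathbb V$,
$$\begin{aligned}\|\Pi_n\Lambda x-\langle\iota x,\nabla\ell(\theta_n)\rangle\|_{L^2}&\preceq q^{-1/4}\|\iota x\|,\\|E(\Pi_n\Lambda x\;\Pi_n\Lambda\tilde x)-\langle\iota x,\mathcal I\iota\tilde x\rangle|&\preceq q^{-1/4}\|\iota x\|\,\|\iota\tilde x\|.\end{aligned}\tag{S.5}$$

*Step 2: lifting.* We show that every $u\in\mathbb V$ equals $\iota x$ for some $x$ with
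$$\|x\|\le C\|\Pi_n\Lambda x\|_{L^2},\tag{S.6}$$
where $C$ does not depend on $n$. Let $\dot\ell$ be the derivative of the unbinned log cell probability in the direction $u$.

The true clusters are distinct by (C4), since otherwise weight could be moved between them without changing $\mathbf p_\theta$. Differentiating (C4) in the bounded direction $u$ therefore gives
$$\|u^\circ\|\le C\|E\{\mathbf 1(Y)\dot\ell\mid W\}\|_{L^2}\le C\|\dot\ell\|_{L^2}.$$

Number all refined thresholds $z_l$ in increasing order, with perturbations $\dot z_l$; these are zero at the anchors and at $\pm\infty$. Let $w_l$ be the $F_Z$-mass of $I_l=(z_{l-1},z_l]$. Its derivative is $\dot w_l=E\{\dot\ell\sum_j1(Z_j\in I_l)\}/Em$, so Cauchy–Schwarz gives $\sum_l\dot w_l^2/w_l\le C\|\dot\ell\|_{L^2}^2$. The contribution of $u^\circ$ alone obeys the same bound, because $\Lambda$ is bounded. Hence so does the remaining contribution,
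$$c_l=\dot z_lf_Z(z_l)-\dot z_{l-1}f_Z(z_{l-1}).$$
Put $a=c_l/w_l$ on $I_l$, and $h(z)=f_Z(z)^{-1}\int_{-\infty}^zaf_Z$. Then $h(z_l)=\dot z_l$, $\int af_Z=0$ and $\int a^2f_Z\le C\|\dot\ell\|_{L^2}^2$.

It remains to prove a Hardy inequality for $h$. The function $\lambda=-f_Z'/f_Z$ is a weighted average of terms $(z-\mu)/\sigma^2$. Thus $|\lambda|\le C(1+|z|)$ and $z\lambda\ge cz^2-C$. In particular, the tail integrals of $f_Z$ are $O(f_Z)$, so $h$ is bounded. Also $h'=a+\lambda h$. Integrating $(zh^2f_Z)'$ over the line yields
$$\int(1+z\lambda)h^2f_Z=-2\int zhaf_Z.$$
On a fixed compact set, $h^2\le C\int a^2f_Z$. Outside a large enough one, $1+z\lambda\ge c(1+z^2)$. Cauchy–Schwarz now gives $\int(1+z^2)h^2f_Z\le C\int a^2f_Z$, and the formula for $h'$ gives the same bound for $\int h'^2f_Z$. This proves (S.6).

The spectral bounds follow from (S.3), (S.5), (S.6) and $\|\iota x\|\le J^C\|x\|$.

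*Step 3: $\Pi_n\to\Pi$ strongly.* Let $Y^*$ have distribution function $F$. By maximality of the levels, on each refined interval $F(y)$ is within $2/J$ of its value at one of the two endpoints. The part of the interval on which it is within $2/J$ of the lower value has probability at most $2/J$. So replacing $F(Y^*)$ by the upper value has $L^1$ error at most $\sum_l4w_l/J=4/J$.

The same bound, up to a constant, holds for each visit. Moreover, $F(Y_j)$ determines $Y_j$ almost surely. Thus products of a bounded function of $W$ and a Lipschitz function of $(F(Y_j))_j$ span a dense subspace of $L^2(W,Y)$, on which $\Pi_n$ tends to the identity. The claim follows.

*Step 4: the limit.* Let $x_n$ lift $u_n$, and put $s_n=\Pi_n\Lambda x_n$. By (S.5), $\|s_n-\psi_n\|_{L^2}\to0$. By (S.5) and (S.6),
$$\|s_n\|_{L^2}^2=\chi_e(x_n)+o(1)\le C\|s_n\|_{L^2}+o(1).$$
So $x_n$ is bounded. Along any subsequence on which $x_n$ converges weakly to some $x_\infty$, Step 3 shows that $s_n$ converges weakly to $\psi_e:=\Pi\Lambda x_\infty$.

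For fixed $x$, apply (S.5) with the curves of $x$ replaced by their bin averages, which converge in $L^2$. This gives $E(s_n\Lambda x)\to\chi_e(x)$, and hence (S.4). Furthermore, $\|s_n\|_{L^2}^2\to\chi_e(x_\infty)=\|\psi_e\|_{L^2}^2$, so the convergence is strong. Finally, $\langle e',u_n\rangle=\chi_{e'}(x_n)\to\chi_{e'}(x_\infty)=E\psi_e\psi_{e'}$. These limits are unique, so the whole sequences converge. ∎

Now work under $P^*$. Put $u^*=\theta_n-\tilde\theta$, $\mathcal A=-P^*T_1$ and
$$\mathcal B(u)=P^*T_0+\sum_{d=2}^{10}P^*T_d[u,\dots,u].$$
By (S.3), $\|\mathcal A-\mathcal I\|\preceq\varepsilon$. So the spectrum of $\mathcal A$ lies in $[1/\log n,\log n]$ for large $n$. Expand $P^*\nabla\ell(\theta_n)=0$ about $\tilde\theta$. Using (S.3) and duality, we get
$$\|\mathcal B(u^*)-\mathcal Au^*\|_\infty\preceq\varepsilon^{11},\qquad\|\mathcal B(u)-\mathcal B(u^*)\|_\infty\preceq\varepsilon\|u-u^*\|_\infty\quad\text{if }\|u\|_\infty\preceq\varepsilon.\tag{S.7}$$
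Below, $\|\mathrm{Cov}\,U\|$ is the operator norm of the covariance of $U$.

**Lemma 4.** For $l\le10$, $\|EU_l-u^*\|_\infty\preceq\varepsilon^{l+1}$ and $\|\mathrm{Cov}\,U_l\|\preceq1/N$. Moreover, $E\|A_e-u_n\|^2\preceq\kappa^{-2}$.

*Proof.* *A deterministic bound.* Separating the terms that involve the same visit twice gives
$$\langle v,\mathcal Au\rangle=\int v(t)'\Omega(t)u(t)\,dt+\langle v,\mathcal Nu\rangle.$$
Here $\Omega$ is symmetric, constant on bins and bounded by $J^C$. The bounded joint density of the times gives $|\langle v,\mathcal Nu\rangle|\preceq\|v\|_1\|u\|_1$. A unit vector supported on one bin has $\|u\|_1^2=1/q$. Testing with such vectors shows that $0\le\tau\Omega(t)\le I$ for large $n$.

Let $w_0=0$ and $w_{i+1}=(I-\tau\mathcal A)w_i+\tau b$. Then $\|w_i\|\le i\|b\|$ and
$$|w_{i+1}(t)|\le|w_i(t)|+\|\mathcal Nw_i\|_\infty+\|b\|_\infty,\qquad\|\mathcal Nw_i\|_\infty\preceq\|w_i\|.$$
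Also $\|(I-\tau\mathcal A)^{i_*}\|\le e^{-\log^2n}$ and $\|\cdot\|_\infty\le\sqrt q\,\|\cdot\|$. Therefore
$$\max_{i\le i_*}\|w_i\|_\infty\preceq\|b\|_\infty,\qquad\|w_{i_*}-\mathcal A^{-1}b\|_\infty\le\|b\|_\infty/n,\qquad\|\mathcal A^{-1}b\|_\infty\preceq\|b\|_\infty.\tag{S.8}$$

*Means.* We use induction on $l$; the case $l=0$ is trivial. The arguments of $S$ in (2.2) are independent, and $S$ is affine in each. Hence $Ev_i=w_i$ with $b=\mathcal B(EU_{l-1})$. The bound on $EU_l$ follows from (S.7) and (S.8).

*Covariances.* For a random $U\in\mathbb V$ and any fixed design $W$,
$$E|U_W|^2\preceq\|EU\|_\infty^2+q\|\mathrm{Cov}\,U\|.\tag{S.9}$$
For $U_{l-1}$ the right side is $\preceq\kappa^{-2}$. Write
$$v_{i+1}-w_{i+1}=(I-\tau\mathcal A)(v_i-w_i)+\tau\omega_i.$$
The $\omega_i$ are martingale differences, so $\|\mathrm{Cov}\,v_i\|\le\sum_{j<i}\|\mathrm{Cov}\,\omega_j\|$. For a unit vector $v$, the variance of $\langle v,\omega_i\rangle$ has two parts.

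The new batch contributes at most $N^{-1}E\langle v,S\rangle^2$. Condition on $W$, and use independence with (S.3) and (S.9). This part is $\preceq N^{-1}(1+q\|\mathrm{Cov}\,v_i\|)$.

The new copies contribute the variance of $\langle v,\sum_{d\ge2}P^*T_d[U^{(1)},\dots,U^{(d)}]\rangle$. This is affine in $U^{(j)}$, with a coefficient $c_j\in\mathbb V$ that depends on the other copies. By (S.3),
$$\|c_j\|^2\preceq E_W\Big\{|v_W|^2\sum_{d\ge\max(j,2)}\ \prod_{j'\le d,\ j'\ne j}|U_W^{(j')}|^2\Big\}.$$
Each product has at least one factor, so $E\|c_j\|^2\preceq\kappa^{-2}\|v\|^2$. The Efron–Stein inequality gives
$$\mathrm{Var}\Big\langle v,\sum_{d\ge2}P^*T_d[U^{(1)},\dots,U^{(d)}]\Big\rangle\preceq\frac{\|v\|^2}{\kappa^2N}.\tag{S.10}$$

Thus $\|\mathrm{Cov}\,v_i\|\preceq N^{-1}(1+q\max_{j<i}\|\mathrm{Cov}\,v_j\|)$, uniformly in $i\le i_*$. Since $q/N\asymp\kappa^{-2}$ is smaller than every negative power of $\log n$, induction on $i$ gives $\|\mathrm{Cov}\,v_i\|\preceq1/N$.

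The same argument with $b=e$ and no copies gives $\|EA_e-\mathcal A^{-1}e\|_\infty\le1/n$ and $\|\mathrm{Cov}\,A_e\|\preceq1/N$. As $\dim\mathbb V\le Cq$ and $\|\mathcal A^{-1}e-u_n\|\preceq\varepsilon$, the last claim follows. ∎

*Completion of the proof.* Condition on $A_e$. With probability tending to one, $\|A_e-u_n\|\preceq\kappa^{-1}$, and then $\|A_e\|\preceq1$ and $\|e-\mathcal AA_e\|\preceq\kappa^{-1}$. Let $\varphi=\langle A_e,S(U^{(0)},\dots,U^{(10)})\rangle$. By (2.3),
$$\check\Upsilon_e-\Upsilon_{0e}=\Psi+(\mathbb P_{\rm rest}-P^*)\varphi,\qquad\Psi=\langle e,U^{(0)}-u^*\rangle+P^*\varphi.$$
With $u=EU_{10}$, we have $E\Psi=\langle e,u-u^*\rangle+\langle A_e,\mathcal B(u)-\mathcal Au\rangle$. By Lemma 4 and (S.7), $|E\Psi|\preceq\varepsilon^{11}=n^{-11/20}$. The coefficient of $U^{(0)}$ in $\Psi$ is $e-\mathcal AA_e$, and (S.10) also holds for copies of $U_{10}$. So $\mathrm{Var}\,\Psi\preceq1/(\kappa^2N)\asymp1/(\kappa n)$. Hence $\Psi=o_p(n^{-1/2})$.

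Next,
$$\varphi-\psi_n=\langle A_e,S-\nabla\ell(\theta_n)\rangle+\langle A_e-u_n,\nabla\ell(\theta_n)\rangle.$$
By (S.3) and (S.9), $E\,P^*(\varphi-\psi_n)^2\preceq\kappa^{-2}$. Since $P^*\psi_n=0$, under $P^*$ we obtain
$$\check\Upsilon_e-\Upsilon_{0e}=\mathbb P_{\rm rest}\psi_n+o_p(n^{-1/2}).$$

By Lemma 2, the $n$-fold products of $P^*$ and $\bar P$ have total variation distance tending to zero. So the expansion also holds under the true law. Lemma 2 and Cauchy–Schwarz give $\bar P\psi_n=o(n^{-1/2})$. By Lemma 3 we may therefore replace $\psi_n$ by $\psi_e$. Restoring the $o(n)$ omitted subjects changes the average by $o_p(n^{-1/2})$, and the central limit theorem gives the normal limit. Lemmas 3 and 4 give $\check\Sigma\to\Sigma$ in probability. ∎

### S.4 Proof of Theorem 3.5

We exchange noise variance for a rough random curve, as Shen et al. (2020) did. Overlapping bumps let us keep the design fixed. Let $h=n^{-2/(4r+1)}$, $a=h^r/\log n$ and $\varphi(u)=\cos(\pi u/2)1(|u|\le1)$. With independent standard normal $\epsilon_b$, put
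$$f(t)=a\sum_{b=0}^{\lceil1/h\rceil}\epsilon_b\,\varphi(t/h-b).$$
Since $\sum_b\varphi^2(t/h-b)=1$, we have $\mathrm{Var}f(t)=a^2$ for every $t\in[0,1]$. With probability tending to one, $\max_b|\epsilon_b|\le(\log n)^{2/3}$. On that event the Hölder norm of $f$ of order $r$ is $O\{(\log n)^{-1/3}\}$.

Compare $\theta_0$ with the random parameter that replaces $g_1$ by $g_1+f$ and $\gamma_1^{(1)}$ by $\gamma_1^{(1)}-a^2$. Reveal all designs, labels and latent values, which can only increase the total variation distance. Given the designs and labels, both laws are Gaussian with the same mean. Their covariance matrices have eigenvalues at least $c$ and equal diagonals. Off the diagonal they differ by at most $a^2$, and only for pairs of visits less than $2h$ apart.

The Kullback–Leibler divergence is at most a constant times the squared Frobenius norm of this difference. By (C1), its expectation is at most
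$$Ca^4n^2h=C/\log^4n\to0.$$
So the total variation distance tends to zero. This remains true after conditioning the prior on $\max_b|\epsilon_b|\le(\log n)^{2/3}$.

The two values of $\gamma_1^{(1)}$ differ by $a^2$. Hence the probabilities of an error of at least $a^2/2$ under the two laws sum to at least $1-o(1)$. Either $\theta_0$ or some parameter in the support of the conditioned prior therefore has error probability at least $1/2-o(1)$. ∎
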